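# Minimax-Optimal Out-of-Distribution Generalization of Federated Learning via Cohort Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo et al. (2023) bound the risk of a federated model on affine combinations of the participating clients. Their error term adds a covariate shift to an invariance violation, so it is vacuous for well-separated clients even under exact invariance. For strongly convex losses, we determine the minimax excess risk over these non-participating clients up to constant factors. The rate is sharp jointly in the number of clients, sample size, dimension, confidence, extrapolation range, covariate shift and invariance violation. At the population level, the covariate shift multiplies the violation, and for squared loss the error is at most the square of the earlier one. The finite-sample rate is attained by FedCA, which aligns data-dependent cohorts of clients and needs one communication round for linear least squares. We also find the optimal rate when invariance is assumed only for gradients. Its dependence on the number $N$ of clients can be $\log N/\log\log N$.

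## 1. Introduction

A federated model is trained on some clients and deployed on many others, whose distributions may differ. One approach to this **out-of-distribution (OOD) generalization** problem seeks a representation on which a single classifier suits every client (Arjovsky et al., 2019). FedIIR (Guo et al., 2023) pursues it by aligning the clients' gradients.

The generalization theorem for FedIIR (their Theorem 3) considers affine combinations of $N$ clients with weights at least $-\nu$. For binary labels and a loss in $[0,M]$, it states that

$$
\sup_{\lambda\in\Lambda_\nu}\mathcal R_\lambda(f)\le \mathcal R(f)+(1+N\nu)M\,(I+\rho_X). \tag{1}
$$

Here $\mathcal R$ is the average client risk and $I$ is the largest disagreement between the clients' optimal classifiers. The quantity $\rho_X$ is the largest total variation distance between their input distributions.

**Question** *What is the best possible guarantee on these non-participating clients, and which method attains it from finite samples?*

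**A First-Order Perspective** Bound (1) is linear in $I$ and $\rho_X$. It says nothing when two clients have disjoint supports, and it involves neither gradients nor sample sizes. Wu et al. (2024) avoid a covariate shift term through multicalibration, but their bound is still first order in the violation. Chen et al. (2025) use derivatives, but their targets lie in the convex hull.

**Motivation** A new client may have high risk simply because its labels are noisy. A learner can only control the **excess risk** over the best classifier for that client.

**A New Perspective: Second Order** The weights of an affine client may be negative, but its distribution is nonnegative. Its risk therefore retains the curvature of the loss, which absorbs the first-order error. Our contributions are as follows.

1. We prove a population bound with no additive covariate shift term (Theorem 3). For squared loss it gives excess risk at most $(1+N\nu)^2I(I+2\rho_X)$. A second version assumes only small gradients.
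2. We propose **Fed**erated **C**ohort **A**lignment (FedCA) and prove finite-sample bounds with matching lower bounds (Theorems 4 and 5). No logarithmic gap remains.
3. We show that ERM, and FedIIR with any penalty factor, can have constant excess risk where the optimal rate tends to zero (Proposition 6).

## 2. Preliminaries

This section fixes the setting and the performance measure.

**Notation** There are $N\ge2$ participating clients. Fix a representation $\Phi$, put $Z=\Phi(X)$, and let $P_c$ be the law of $(Z,Y)$ on client $c\in[N]$. Classifiers $w\in\mathcal W$ take values in a Euclidean space. We write

$$
\mathcal R_c(w)=\mathbb E_c\,\ell(w(Z),Y),\qquad \mathcal R=\tfrac1N\textstyle\sum_c\mathcal R_c,\qquad \|v\|_c^2=\mathbb E_c|v(Z)|^2 .
$$

The number $\rho\in[0,1]$ bounds the total variation distance between the laws of $Z$ on any two clients. One may always take $\rho\le\rho_X$.

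**Assumption A (Loss).** The loss is bounded, and $\|w-w'\|_\infty\le1$ for $w,w'\in\mathcal W$. For all labels $y$ and all values $a,b$ taken by classifiers, $|\nabla\ell(a,y)|\le L$ and

$$
|b-a|^2\le \ell(b,y)-\ell(a,y)-\langle\nabla\ell(a,y),b-a\rangle\le L|b-a|^2 .
$$

Squared loss on $[0,1]$ satisfies this with $L=2$. Cross-entropy with bounded, centered logits satisfies it after rescaling. Constants hidden in $\lesssim$ depend only on $L$.

**Assumption B (Complexity).** The class $\mathcal W$ is compact in the supremum norm. Moreover, $\mathcal W-\mathcal W\subseteq\mathcal V:=V_1\cup\dots\cup V_J$, where each $V_j$ is a linear space of bounded functions of dimension at most $d$, and $d\ge1$.

Linear classifiers have $J=1$. Any finite class of nonlinear models has $d=1$ and $J\le|\mathcal W|^2$. For a confidence parameter $\delta\in(0,1/5]$, put $D=d+\log(J/\delta)$.

**Federated Learning** Client $c$ holds $2n$ samples from $P_c$, divided into two batches of size $n$. All samples are independent. We assume no relation between $N$, $n$ and $d$.

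**Out-of-distribution Generalization** Let $\Lambda_\nu=\{\lambda:\lambda_c\ge-\nu,\ \sum_c\lambda_c=1\}$ and $P_\lambda=\sum_c\lambda_cP_c$. A vector $\lambda$ describes a client when $P_\lambda$ is a probability measure. Let $\Lambda_\nu^+\subseteq\Lambda_\nu$ be the set of such vectors. We study

$$
\mathcal E_\nu(w)=\sup_{\lambda\in\Lambda_\nu^+}\Big[\mathcal R_\lambda(w)-\inf_{w'\in\mathcal W}\mathcal R_\lambda(w')\Big]. \tag{OOD}
$$

In particular, the worst-case risk of $w$ over these clients is within $\mathcal E_\nu(w)$ of the best achievable in $\mathcal W$. Throughout,

$$
s=(N-1)\nu,\qquad \kappa=1+s,\qquad m=\min\{1,\kappa\rho\}.
$$

**Why excess risk?** The next proposition, proved in Appendix B, gives the optimal form of (1) under its original hypotheses. It shows that a comparison with $\mathcal R(w)$ must remain first order. For binary labels, write $w_c^*(z)=\mathbb E_c[Y\mid Z=z]$ and $I=\max_{c,c'}\sup_z|w_c^*(z)-w_{c'}^*(z)|$, with $z$ ranging over the union of the supports.

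**Proposition 1.** *For binary labels, any loss in $[0,M]$ and any $w$,*

$$
\sup_{\lambda\in\Lambda_\nu}\mathcal R_\lambda(w)\le\mathcal R(w)+\big(1-\tfrac1N\big)(1+N\nu)M\,(I+\rho-I\rho).
$$

*Equality is possible for all $N,\nu,I,\rho$.*

## 3. The Proposed FedCA Method

We define two measures of invariance, and then give the objective and its federated implementation.

### 3.1. Pointwise and Gradient Invariance

Let $g_c(w;v)=\mathbb E_c\langle\nabla\ell(w(Z),Y),v(Z)\rangle$ be the derivative of $\mathcal R_c$ in direction $v$.

**Definition 2 (Invariance Violation).** The *pointwise violation* of $w$ is

$$
\mathcal P(w)=\tfrac12\max_c\ \operatorname*{ess\,sup}_{P_c}\big|\mathbb E_c[\nabla\ell(w(Z),Y)\mid Z]\big| .
$$

The *gradient violation* $\mathcal G(w)$ is the least $\epsilon\ge0$ such that $|g_c(w;v)|\le2\epsilon\|v\|_c$ for all $c$ and all $v\in\mathcal W-w$.

We always have $\mathcal G\le\mathcal P$. For squared loss, $\mathcal P(w)=\max_c\|w-w_c^*\|_{L^\infty(P_c)}$. Hence the pooled conditional mean has $\mathcal P\le I$, and the midpoint $\bar w=\frac12(\max_cw_c^*+\min_cw_c^*)$ has $\mathcal P\le I/2$.

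The gradient violation places no condition on conditional means. For linear classifiers it is at most half the largest norm of $\nabla\mathcal R_c$, measured in the inverse Gram matrix of client $c$. At a stationary point of $\mathcal R$, these vectors equal the gaps $\nabla\mathcal R_c-\nabla\mathcal R$ penalized by FedIIR.

### 3.2. Optimization Objective

Pooling all clients lets a slightly biased majority overwhelm an informative minority. Constraining every client separately exposes the learner to the worst of $N$ sampling errors. FedCA instead groups the clients that are most sensitive to a given change of classifier.

Using the features of the first batch, define the seminorms

$$
p_c(v)=\Big(\frac1n\sum_{i=1}^n|v(Z_{ci})|^2\Big)^{1/2},\qquad p(v)=\max_cp_c(v).
$$

For each $j$, choose a $1/128$-net of $\{v\in V_j:p(v)=1\}$ in the seminorm $p$, with at most $257^d$ elements. Each net element $v_0$ defines a **cohort** $\{c:p_c(v_0)\ge1/64\}$. Let $\mathcal S$ consist of these cohorts and $[N]$. Then $|\mathcal S|\le J\,257^d+1$, whatever the value of $N$.

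Let $\widehat R_S$ be the average empirical risk of the clients in $S$. It is computed on the first batch in **shared mode** and on the second batch in **split mode**. For a sufficiently large constant $A=A(L)$, FedCA solves

$$
\min_{w\in\mathcal W}\ \max_{S\in\mathcal S}\Big[\widehat R_S(w)-\min_{w'\in\mathcal W}\widehat R_S(w')-\frac{AD}{n|S|}\Big]. \tag{FedCA}
$$

This is a form of gradient alignment. For linear least squares, the empirical excess risk of a cohort with Gram matrix $\widehat\Sigma_S$ equals $\frac14\nabla\widehat R_S^\top\widehat\Sigma_S^{+}\nabla\widehat R_S$ whenever its least-squares solution lies in $\mathcal W$.

**Discussion of related work** Minimizing a maximum of empirical excess risks is the principle of Agarwal & Zhang (2022). Restricting a comparison to the data on which two models differ is the idea of Amortila et al. (2024). We apply it to whole clients, with a relative threshold that requires no knowledge of the violation. The main new step is to show that cohorts chosen from noisy data are informative even when $N$ is arbitrarily large (Lemma 9).

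### 3.3. Optimization in Limited Communication

For linear least squares over a convex parameter set, each client is contacted once and sends $O(d^2)$ numbers.

**Algorithm 1** FedCA for linear least squares

1. Each client sends, for each batch, its Gram matrix and its empirical gradient at the origin.
2. The server builds $\mathcal S$ from the first-batch Gram matrices.
3. The server solves the convex program (FedCA) and returns the minimizer $\widehat w$.

If $N\le J\,257^d$, the net cohorts may be replaced by the $N$ singletons with the same guarantees. The program therefore never needs more than $N+1$ cohorts.

## 4. Theoretical Analysis

We give the population bound, then the minimax rate, and finally a comparison with existing objectives.

### 4.1. Generalization Analysis

Define

$$
B_{\mathcal P}=\kappa^2\epsilon^2+\epsilon\,sm,\qquad B_{\mathcal G}=\kappa^2\epsilon^2+\epsilon\sqrt{\kappa sm}.
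$$

The following theorem, proved in Appendix C, holds for every representation and needs no complexity assumption.

**Theorem 3.** *Let Assumption A hold and let $w\in\mathcal W$. If $\mathcal P(w)\le\epsilon$, then $\mathcal E_\nu(w)\le4B_{\mathcal P}$. If $\mathcal G(w)\le\epsilon$, then $\mathcal E_\nu(w)\le4B_{\mathcal G}$.*

For comparison with (1), take squared loss and let $\mathcal W$ consist of all measurable classifiers into $[0,1]$. Then

$$
\mathcal E_\nu(\bar w)\le\kappa^2I^2+2sI\min\{1,\kappa\rho\}\le\kappa^2I(I+2\rho).
$$

This is at most the square of the error term in (1). It vanishes when $I=0$, whatever the covariate shift. Inside the convex hull, where $s=0$, the covariate shift plays no role.

### 4.2. Minimax Analysis

Put

$$
\zeta=\frac{\log N}{n\,\log\!\big(e+\frac{\log N}{n\epsilon^2}\big)},
$$

with $\zeta=0$ when $\epsilon=0$. Define

$$
\begin{aligned}
\Psi_{\mathcal P}&=\min\Big\{1,\ B_{\mathcal P}+\frac D{nN}+\kappa\min\Big\{\rho,\frac Dn\Big\}\Big\},\\
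\Psi_{\mathcal G}&=\min\Big\{1,\ B_{\mathcal G}+\frac D{nN}+\kappa\min\Big\{\rho,\frac Dn+\zeta\Big\}\Big\}.
\end{aligned}
$$

Our main result is that these are the minimax rates. The two halves are proved in Appendices D and E.

**Theorem 4 (Upper Bound).** *Let Assumptions A and B hold. Each statement below holds with probability at least $1-\delta$, simultaneously for all $\nu\ge0$.*

1. *If some $w^\circ\in\mathcal W$ has $\mathcal P(w^\circ)\le\epsilon$, then FedCA in shared mode satisfies $\mathcal E_\nu(\widehat w)\lesssim\Psi_{\mathcal P}$.*
2. *If some $w^\circ\in\mathcal W$ has $\mathcal G(w^\circ)\le\epsilon$, then FedCA in split mode satisfies $\mathcal E_\nu(\widehat w)\lesssim\Psi_{\mathcal G}$.*

**Theorem 5 (Lower Bound).** *There is a universal $c_0>0$ with the following property. For every $d$, there is a $d$-dimensional linear class, with binary labels and squared loss, such that the following holds for all $N\ge2$, $n\ge1$, $\nu\ge0$, $\rho,\epsilon\in[0,1]$ and $\delta\in(0,1/5]$.*

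*For every learner there are clients with covariate shift at most $\rho$ and $\min_w\mathcal P(w)\le\epsilon$ on which $\mathcal E_\nu(\widehat w)\ge c_0\Psi_{\mathcal P}$ with probability greater than $\delta$. The same holds with $\mathcal G$ in place of $\mathcal P$. The learner may be centralized, randomized and improper, and it may know all the parameters.*

FedCA itself uses none of $\epsilon,\rho,\nu$. Under exact invariance, the covariate shift term of (1) is replaced by $D/(nN)+\kappa\min\{\rho,D/n\}$, which vanishes as $n$ grows.

The term $\zeta$ is the statistical price of assuming invariance only for gradients. For example, take $\nu=0$, $\rho=1$, $\epsilon^2=1/n$, constant $D$ and large $N$. The optimal rate is $1/n$ under pointwise invariance and $\min\{1,\log N/(n\log\log N)\}$ under gradient invariance.

Theorem 4 also covers a representation learned from a finite family $\mathcal H$. If FedCA is run for each $\Phi\in\mathcal H$ with confidence $\delta/|\mathcal H|$, the bound holds for whichever $\Phi$ is selected, with its own $\epsilon$ and $\rho$.

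### 4.3. Comparison with ERM and FedIIR

The population objective of FedIIR is $\mathcal R+\frac{\gamma}{2N}\sum_c|\nabla\mathcal R_c-\nabla\mathcal R|^2$, and $\gamma=0$ gives ERM. The next result is proved in Appendix B.

**Proposition 6.** *For every $N=2k+1$ there is a one-dimensional least-squares problem with a fixed representation and $\min_w\mathcal P(w)\le k^{-1/4}$ on which, for every $\gamma\ge0$, the minimizer of this objective has $\mathcal E_0\ge1/16$.*

On the same problem, FedCA achieves $\mathcal E_0\lesssim N^{-1/2}+D/n$.

## 5. Conclusion

We have characterized the minimax excess risk on affine combinations of participating clients, under both pointwise and gradient invariance. The results require a curved loss, and the comparator is the best classifier on the given representation. Reducing the communication to $O(d)$ numbers per client and adding formal privacy guarantees remain open.

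## A. Related Work

**Out-of-distribution Generalization** Affine combinations of environments appear in Krueger et al. (2021), Bellot & van der Schaar (2020), Koyama & Yamaguchi (2020) and Rosenfeld et al. (2021). Wu et al. (2024) show that squared multicalibration error $\alpha$, taken with respect to the target density ratios, limits the gain from post-processing to $2\sqrt\alpha$. The absence of an additive covariate term is thus not new by itself. Our contribution is the second-order form and its sharpness. Chen et al. (2025) bound transfer to mixtures through differences of derivatives, assuming strong convexity in the parameters. We allow singular Gram matrices.

**Minimax Regret** Agarwal & Zhang (2022) work with known importance weights. Taking client indicators as weights, their fast rate for linear least squares gives

$$
O\Big(r_*+\frac{d\log(nN)+\log(N/\delta)}{n}\Big)
$$

on the participating clients, where $r_*$ is the best attainable worst-client excess risk. We have $r_*\le\min_w\mathcal G(w)^2$, with equality when the clients' least-squares solutions lie in $\mathcal W$. In that case our theorems remove $\log(nN)$, replace $(\log N)/n$ by the optimal $\zeta$, and extend the guarantee beyond the convex hull. Mo et al. (2024) also study minimax regret across subgroups.

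**Regression under Covariate Shift** Ma et al. (2023) show that a density ratio bound divides the effective sample size. Suppose that the class is finite and that all clients share one regression function, uniformly within $\epsilon$ of the class. Then the method of Amortila et al. (2024) already gives $O(\epsilon^2+\kappa D/n)$. We allow the regression functions to differ, and in split mode we need no uniform approximation. The shape of $\zeta$ is familiar from maxima of binomial variables (Blanchard & Voráček, 2024).

## B. More Details on Sections 2 and 4.3

*Proof of Proposition 1.* The first step follows Guo et al. (2023) and Bellot & van der Schaar (2020). The numbers $\lambda_c+\nu$ are nonnegative and sum to $1+N\nu$. Therefore

$$
\mathcal R_\lambda-\mathcal R=\sum_c(\lambda_c+\nu)(\mathcal R_c-\mathcal R)\le(1+N\nu)\big(1-\tfrac1N\big)M\max_{c,c'}\mathrm{TV}(P_c,P_{c'}).
$$

Couple two clients so that their features agree with probability at least $1-\rho$. Given equal features, their labels can be made to agree with probability at least $1-I$. Thus $\mathrm{TV}(P_c,P_{c'})\le I+\rho-I\rho$.

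For equality, take $w=0$ and $\ell(a,y)=M(a-y)^2$. Clients $c\ge2$ have $(Z,Y)=(0,0)$. Client 1 gives masses $\rho$, $(1-\rho)I$ and $(1-\rho)(1-I)$ to $(1,1)$, $(0,1)$ and $(0,0)$. Choose the versions $w_c^*(1)=1$ and the weights $\lambda=(\kappa,-\nu,\dots,-\nu)$. □

*Proof of Proposition 6.* The example adapts the amplification phenomenon of Amortila et al. (2024). Let $a=k^{-1/4}$ and $w(z)=\omega z$, with $\omega,z\in[0,1]$. One client has $(Z,Y)=(1,0)$. Another $k$ clients have $Z=a$ and $Y\sim\mathrm{Ber}(a)$. The remaining $k$ have $(Z,Y)=(0,0)$. Then $\mathcal P(0)=a$.

Up to an additive constant, $N\mathcal R=\omega^2+\sqrt k(1-\omega)^2$, which is strictly decreasing on $[0,1/4]$. The three gradients are $2\omega$, $-2a^2(1-\omega)$ and $0$. Summing squared pairwise differences shows that their variance is proportional to

$$
\big(\omega+a^2(1-\omega)\big)^2+\omega^2+(1-\omega)^2 .
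$$

This function is convex, and its derivative at $1/4$ is $\frac12(1-a^2)(1+3a^2)-1\le-\frac13$. Hence every minimizer of the objective has $\omega\ge1/4$. Its excess risk on the first client is $\omega^2\ge1/16$. □

## C. Generalization Analysis

*Proof of Theorem 3.* Fix $\lambda\in\Lambda_\nu^+$ and $v\in\mathcal W-w$. Put $g_\lambda=\sum_c\lambda_cg_c$ and $t=\|v\|_\lambda$. Since $P_\lambda$ is nonnegative, Assumption A gives

$$
t^2\le\mathcal R_\lambda(w+v)-\mathcal R_\lambda(w)-g_\lambda(w;v)\le Lt^2. \tag{2}
$$

With $B$ the relevant one of $B_{\mathcal P}$ and $B_{\mathcal G}$, it therefore suffices to prove

$$
|g_\lambda(w;v)|\le t^2+4B. \tag{3}
$$

Let $\sigma\le s$ be the total negative weight of $\lambda$. Write $P_\lambda=(1+\sigma)P_+-\sigma P_-$, where $P_\pm$ are mixtures of participating clients. Since $P_\lambda-P_-=(1+\sigma)(P_+-P_-)$, the feature marginals of the probability measures $P_\lambda$ and $P_-$ are within distance $m$.

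The measure $\mu=\sum_c|\lambda_c|P_c=P_\lambda+2\sigma P_-$ has mass $1+2\sigma\le2\kappa$. For any function $h$ of $Z$ with values in $[0,1]$, it follows that

$$
\int h\,d\mu\le2\kappa\,\mathbb E_\lambda h+2sm .
$$

If $\mathcal P(w)\le\epsilon$, we take $h=|v|$ and obtain

$$
|g_\lambda(w;v)|\le2\epsilon\int|v|\,d\mu\le4\kappa\epsilon t+4\epsilon sm .
$$

If $\mathcal G(w)\le\epsilon$, we use Cauchy–Schwarz and take $h=|v|^2$:

$$
|g_\lambda(w;v)|\le2\epsilon\sum_c|\lambda_c|\,\|v\|_c\le2\epsilon\sqrt{2\kappa(2\kappa t^2+2sm)}\le4\kappa\epsilon t+4\epsilon\sqrt{\kappa sm}.
$$

In both cases, $4\kappa\epsilon t\le t^2+4\kappa^2\epsilon^2$ gives (3). □

## D. Finite-Sample Analysis of FedCA

We fix conventions, prove four lemmas, and then derive Theorem 4.

### D.1. Conventions

A statement holds *with high probability* (whp) if, for every fixed $b\ge1$, its constants can be chosen, depending only on $b$ and $L$, so that it fails with probability at most $e^{-bD}$. This property survives a union bound over $e^{O(D)}$ events. Note that $D\ge1$, $J\le e^D$ and $e^{-D}\le\delta$.

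We use two standard facts.

- Every subset of the unit ball of a $d$-dimensional seminormed space contains an $\eta$-net of size at most $(1+2/\eta)^d$.
- (Talagrand's inequality; Ledoux, 2001, Corollary 4.10.) If $F$ is a convex 1-Lipschitz function of independent $[0,1]$-valued variables, then $\Pr(|F-\operatorname{Med}F|\ge t)\le4e^{-t^2/4}$.

For the seminorm $p$ of Section 3.2, let $q(v)=(\mathbb E\,p(v)^2)^{1/2}$. This is a deterministic seminorm, and $q(v)\ge\max_c\|v\|_c$.

### D.2. Technical Lemmas

**Lemma 7 (Concentration of seminorms).** *Let $Z_1,\dots,Z_l$ be independent, let $\mathcal T$ be a nonempty family of subsets of $[l]$, and let $n'>0$. Put*

$$
p'(v)=\max_{T\in\mathcal T}\Big(\frac1{n'}\sum_{i\in T}|v(Z_i)|^2\Big)^{1/2},\qquad q'(v)=\big(\mathbb E\,p'(v)^2\big)^{1/2}.
$$

*Then whp, for all $v\in\mathcal V$,*

$$
|p'(v)-q'(v)|\le\tfrac12q'(v)+C\sqrt{D/n'}\,\|v\|_\infty .
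$$

*Proof.* If $\|v\|_\infty\le1$, then $p'(v)$ is a convex, $n'^{-1/2}$-Lipschitz function of the variables $|v(Z_i)|$. Integrating Talagrand's inequality shows that its median is within $4/\sqrt{n'}$ of $q'(v)$. Thus each fixed $v$ satisfies $|p'(v)-q'(v)|\le r\|v\|_\infty/8$ whp, where $r=C\sqrt{D/n'}$.

In each $V_j$, apply this to a $1/8$-net of the unit ball of the norm $q'+r\|\cdot\|_\infty$. On the net, $|p'-q'|\le1/8$. The supremum $\Gamma$ of $p'$ on the ball satisfies $\Gamma\le9/8+\Gamma/8$, so $\Gamma\le9/7$. On the whole ball, therefore, $|p'-q'|\le9/56+1/8+1/8<1/2$. The claim follows by homogeneity. □

**Lemma 8 (One cohort).** *Let $(Z_i,Y_i)_{i\le n'}$ be independent, not necessarily identically distributed, with empirical risk $\widehat R$. Put*

$$
u(v)=\frac1{n'}\sum_i\mathbb E|v(Z_i)|^2,\qquad \widehat g(v)=\frac1{n'}\sum_i\langle\nabla\ell(w^\circ(Z_i),Y_i),v(Z_i)\rangle .
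$$

*Suppose that $|\mathbb E\,\widehat g(v)|\le2\epsilon\sqrt{u(v)}$ on $\mathcal W-w^\circ$. Then whp, for all $v\in\mathcal W-w^\circ$,*

$$
\widehat R(w^\circ+v)-\widehat R(w^\circ)\ge u(v)/16-C(\epsilon^2+D/n').
$$

*Proof.* Let $\tau=D/n'$. Lemma 7 gives $\frac1{n'}\sum_i|v(Z_i)|^2\ge u(v)/8-C\tau$ whp on $\mathcal W-w^\circ$. For each fixed $v$, Bernstein's inequality gives whp

$$
|\widehat g(v)-\mathbb E\,\widehat g(v)|\le C\big(\sqrt{\tau u(v)}+\tau\|v\|_\infty\big).
$$

The left side is a seminorm and the right side is a norm. A $1/2$-net in each $V_j$ therefore extends the inequality to $\mathcal V$, with $2C$ in place of $C$. By Assumption A, the risk difference is at least

$$
u(v)/8-2\epsilon\sqrt{u(v)}-C\sqrt{\tau u(v)}-C\tau .
$$

Young's inequality completes the proof. □

When $N$ is very large, a client may appear sensitive to $v$ purely by chance. The next lemma shows that the apparently sensitive clients are nevertheless informative as a group. Its proof recognizes such clients from part of their samples and treats the rest as fresh data.

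**Lemma 9 (Cohorts are informative).** *Whp, for a sufficiently large constant $K$, every $v\in\mathcal V$ with $\|v\|_\infty\le1$ and $q(v)\ge K\sqrt{D/n}$ satisfies $p(v)\ge q(v)/4$ and*

$$
\sum_{c:\ p_c(v)\ge p(v)/32}\|v\|_c^2\ \ge\ q(v)^2/48^2 .
$$

*Proof.* Let $r=K\sqrt{D/n}$ with $K\ge6$, so that $1/n\le r^2/32$. By scaling $v$ down, it suffices to treat the sets

$$
\Omega_j=\{v\in V_j:\|v\|_\infty\le1,\ q(v)=r\}.
$$

Put $\|v\|_*=\max\{\|v\|_\infty,q(v)/r\}$. For large $K$, Lemma 7 gives $|p-q|\le q/2+r\|\cdot\|_\infty/4$ whp. Consequently,

$$
p\le2r\|\cdot\|_*\ \text{ on }V_j,\qquad p\ge r/4\ \text{ on }\Omega_j. \tag{4}
$$

Choose a deterministic $1/32$-net of $\Omega_j$ in $\|\cdot\|_*$, of size at most $65^d$. Fix a net element $v_0$, and let $S_0=\{c:p_c(v_0)\ge r/8\}$. For $c\in S_0$, let $T_c$ be the first index at which

$$
\frac1n\sum_{i\le T_c}|v_0(Z_{ci})|^2\ge r^2/64 .
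$$

For the other clients, let $T_c=n$.

The $T_c$ are stopping times, and the observations up to these times determine $S_0$. Conditionally on those observations, the remaining ones are independent with their original laws. Define

$$
\widetilde p(v)^2=\frac1n\sum_{c\in S_0}\ \sum_{T_c<i\le n}|v(Z_{ci})|^2,\qquad U(v)=\sum_{c\in S_0}\|v\|_c^2 .
$$

The conditional mean of $\widetilde p(v)^2$ is at most $U(v)$. Apply Lemma 7 conditionally, and take a union bound over $j$ and $v_0$. For large $K$ we obtain, whp,

$$
\widetilde p(v)\le\tfrac32\sqrt{U(v)}+r/32\qquad\text{for all }v\in\Omega_j. \tag{5}
$$

Now let $v\in\Omega_j$, and let $v_0$ be a nearest net element. By (4), $p(v-v_0)\le r/16$, and some client $c$ has $p_c(v_0)\ge r/4$. This client belongs to $S_0$. Its observations after $T_c$ contribute at least

$$
r^2/16-r^2/64-1/n\ge r^2/64
$$

to $p_c(v_0)^2$. The triangle inequality on these observations gives $\widetilde p(v)\ge r/8-r/16=r/16$. By (5), $\sqrt{U(v)}\ge r/48$.

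Finally, every $c\in S_0$ has $p_c(v)\ge r/8-r/16\ge p(v)/32$. The sum in the lemma is therefore at least $U(v)$. □

**Lemma 10 (Chance sensitivity).** *Let $\epsilon>0$ and $\theta=\epsilon^2+D/n+\zeta$. Whp, for all $c$ and all $v\in\mathcal V$,*

$$
p_c(v)^2\le C\theta\max\{\|v\|_\infty^2,\ \|v\|_c^2/\epsilon^2\}.
$$

*Proof.* Let $x=\log N/(n\epsilon^2)$. Since $\log a\le\sqrt a$,

$$
\frac\theta{\epsilon^2}\ge\frac{1+x}{\log(e+x)}\ge\frac{\sqrt{e+x}}e .
$$

Fix $c$, and fix $v$ in the unit ball of the norm $\max\{\|v\|_\infty,\|v\|_c/\epsilon\}$. Then $np_c(v)^2$ is a sum of independent $[0,1]$-valued variables, with mean at most $n\epsilon^2$. For $t=C'\theta$ and $C'\ge e^2$, Chernoff's bound gives

$$
\Pr\big(p_c(v)^2\ge t\big)\le\Big(\frac{e\epsilon^2}t\Big)^{nt}\le e^{-\frac12C'n\theta\log(e+x)}\le e^{-\frac12C'(D+\log N)}.
$$

Take a union bound over $c$, $j$ and a $1/2$-net of this ball in $V_j$. There are at most $NJ5^d$ events. On their complement, $p_c\le2\sqrt t$ on each ball. □

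### D.3. Proof of Theorem 4

Write $v=\widehat w-w^\circ$. Then $v\in\mathcal V$ and $\|v\|_\infty\le1$.

**Bounding the error on each cohort** Condition on the features of the first batch. This fixes $\mathcal S$, which has $e^{O(D)}$ elements. Lemma 8 applies to every $S\in\mathcal S$, with $n'=n|S|$ and $u=u_S$ as follows.

- In shared mode, $u_S=|S|^{-1}\sum_{c\in S}p_c^2$. The hypothesis follows from $\mathcal P(w^\circ)\le\epsilon$ and Cauchy–Schwarz.
- In split mode, $u_S=|S|^{-1}\sum_{c\in S}\|\cdot\|_c^2$. The hypothesis follows from $\mathcal G(w^\circ)\le\epsilon$, Cauchy–Schwarz and the independence of the batches.

Choose $A$ at least as large as the constant $C$ of that lemma. The objective (FedCA) is then at most $C\epsilon^2$ at $w^\circ$, and hence also at $\widehat w$. Thus $\widehat R_S(\widehat w)-\widehat R_S(w^\circ)\le C\epsilon^2+AD/(n|S|)$. Using Lemma 8 again,

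$$
u_S(v)\lesssim\epsilon^2+\frac D{n|S|}\qquad\text{for all }S\in\mathcal S. \tag{6}
$$

Take $S=[N]$. In shared mode, also apply Lemma 7, unconditionally, to all $nN$ features. In both modes we get

$$
\frac1N\sum_c\|v\|_c^2\lesssim\epsilon^2+\frac D{nN}. \tag{7}
$$

**Bounding the error on each client** Let $\theta=\epsilon^2+D/n$ in shared mode and $\theta=\epsilon^2+D/n+\zeta$ in split mode. We claim that

$$
\max_c\|v\|_c^2\lesssim\theta. \tag{8}
$$

For $\epsilon=0$ this follows from (7). Otherwise put $\alpha=q(v)^2/\theta$. It suffices to bound $\alpha$, so we may assume that it exceeds a large constant. Lemma 9 then applies to $v$, and $p(v)\ge q(v)/4>0$.

Let $S$ be the cohort of a net element within $1/128$ of $v/p(v)$. Then

$$
\{c:p_c(v)\ge p(v)/32\}\subseteq S\subseteq\{c:p_c(v)\ge p(v)/128\}.
$$

In particular, $p_c(v)^2\ge\alpha\theta/512^2$ for all $c\in S$. In shared mode, (6) now gives $\alpha\lesssim1$.

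In split mode, Lemma 10 and $\|v\|_\infty\le1$ force $\|v\|_c^2\gtrsim\alpha\epsilon^2$ for each $c\in S$, because $\alpha$ is large. Lemma 9 gives $\sum_{c\in S}\|v\|_c^2\gtrsim\alpha D/n$. Together,

$$
\sum_{c\in S}\|v\|_c^2\gtrsim\alpha\big(|S|\epsilon^2+D/n\big).
$$

Comparison with (6) again gives $\alpha\lesssim1$. This proves (8). For the singleton variant of Section 3.3, (8) follows directly from (6) and Lemma 7.

**Passing to non-participating clients** Fix any $\nu$ and $\lambda\in\Lambda_\nu^+$, and put $a_c=\|v\|_c^2$. Any two of these numbers differ by at most $\rho$, and the positive weights of $\lambda$ sum to at most $\kappa$. Therefore

$$
\|v\|_\lambda^2=\min_ca_c+\sum_c\lambda_c\big(a_c-\min_{c'}a_{c'}\big)\le\frac1N\sum_ca_c+\kappa\min\{\rho,\max_ca_c\}.
$$

By (2) and (3), $\mathcal R_\lambda(\widehat w)-\mathcal R_\lambda(w^\circ)\le4B+(L+1)\|v\|_\lambda^2$. By Theorem 3, the excess risk of $w^\circ$ is at most $4B$. Substituting (7) and (8), and using $\kappa\epsilon^2\le B$, gives

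$$
\mathcal E_\nu(\widehat w)\lesssim B+\frac D{nN}+\kappa\min\{\rho,\theta-\epsilon^2\}.
$$

Finally, (2) gives $\mathcal E_\nu(\widehat w)\le L$. None of the events used depends on $\nu$. □

## E. Minimax Lower Bound

We prove Theorem 5. Let $X=Z\in\{0,1,\dots,d\}$, and let $\mathcal W$ consist of all $[0,1]$-valued functions with $w(0)=0$. This is a linear class with $J=1$. In every instance, $Y=0$ when $Z=0$. The excess risk of any predictor on a target $Q$ is then its squared $L^2(Q)$ distance from $\mathbb E_Q[Y\mid Z]$.

Let $O$ be the point mass at $(0,0)$. Let $H_a$ be the law with $Z=1$ and $Y\sim\mathrm{Ber}(a)$.

Given laws $P$ and $Q$, assign one *special* client the law $(Q+sP)/\kappa$ and all other clients the law $P$. Weight $\kappa$ on the special client and $-\nu$ on the others produces $Q$. Thus both $P$ and $Q$ are admissible targets. If their feature marginals are within distance $m$, the covariate shift among the clients is at most $m/\kappa\le\rho$. This holds for every pair used below.

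Each rate is at most a sum of five terms, each truncated at 1. It suffices to treat these terms separately.

**The term $\kappa^2\epsilon^2$** Take $P=H_0$ and $Q=H_a$, with $a=\min\{1,\kappa\epsilon\}$. Then $\mathcal P(0)=a/\kappa\le\epsilon$. Every predictor has excess risk at least $a^2/4$ on $P$ or on $Q$.

**The product term** Let $\beta=\epsilon sm$ in the pointwise case and $\beta=\epsilon\sqrt{\kappa sm}$ in the gradient case. We may assume $\beta>0$. If $\beta>m$, then $\beta<\beta^2/m\le\kappa^2\epsilon^2$, which has been treated. Otherwise take

$$
P=mH_{1/2}+(1-m)O,\qquad Q=\beta H_1+(1-\beta)O .
$$

The special client gives $Z=1$ probability $(\beta+sm)/\kappa$. Its conditional mean there is $\frac12+\frac\beta{2(\beta+sm)}$. A classifier with $w(1)=1/2$ therefore has

$$
\mathcal P(w)\le\frac\beta{2sm},\qquad \mathcal G(w)\le\frac\beta{2\sqrt{\kappa sm}},
$$

so the relevant violation is at most $\epsilon$. If $\widehat w(1)\le3/4$, the excess risk on $Q$ is at least $\beta/16$. Otherwise the excess risk on $P$ is at least $m/16\ge\beta/16$.

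**The sampling terms** We use the classical unseen-labels argument. Draw $b\in\{0,1\}^d$ uniformly, let $U_b$ be uniform on $\{(z,b_z):z\in[d]\}$, and put $Q=tU_b+(1-t)O$.

- For $D/(nN)$, take $P=Q$ and $t=\min\{1/2,D/(32nN)\}$.
- For $\kappa\min\{\rho,D/n\}$, take $P=O$ and $t=\min\{m/2,\kappa D/(32n)\}$.

In both cases the classifier $w(z)=b_z$ has $\mathcal P(w)=0$. Each observation has $Z\ne0$ with probability at most $1/2$, and the expected number of such observations is at most $D/16$.

If $d\ge\log(1/\delta)$, Markov's inequality shows that at least $d/2$ points of $[d]$ are unseen with probability at least $3/4$. Otherwise all of them are unseen with probability at least $e^{-D/8}\ge\delta^{1/4}$.

Given the data, the unseen bits are independent and uniform. With conditional probability at least $1/2$, the learner errs by at least $1/2$ on at least half of them. Its excess risk on $Q$ is thus at least $t/16$ with probability at least $\min\{3/8,\delta^{1/4}/2\}>\delta$. The same holds for some fixed $b$.

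**The term $\kappa\min\{\rho,\zeta\}$** This term occurs only in the gradient case. Put $t=\min\{m/(2\kappa),\zeta/48\}$. We need a lower bound of order $\kappa t$.

If $N<4096$, then $\zeta\le9/n$ and the sampling term suffices. If $t\le\epsilon^2$, the term $\kappa^2\epsilon^2$ suffices. We may therefore assume $N\ge4096$ and $0<\epsilon^2<t\le\kappa t\le1/2$.

For $b\in\{0,1\}$, take the probability measures

$$
P=\epsilon^2H_{1/2}+(1-\epsilon^2)O,\qquad Q_b=P+\kappa t\,(H_b-O).
$$

The special client has law $P+t(H_b-O)$, and we place it at a uniformly random index. If $w(1)=b$, then every client has $|g_c(w;v)|=\epsilon^2|v(1)|$ and $\|v\|_c\ge\epsilon|v(1)|$. Hence $\mathcal G(w)\le\epsilon$.

Under $Q_b$, the conditional mean at $Z=1$ is within $1/4$ of $b$. So $|\widehat w(1)-b|\ge1/2$ implies excess risk at least $\kappa t/16$. It remains to show that $b$ cannot be identified, which we do by the standard truncated second moment method.

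Let $\mathbb M_b$ be the law of all the data, averaged over the special index. Let $\mathbb M$ be their law when every client follows $P$. Let $\xi_c$ be the likelihood ratio of the special law against $P$ on the $2n$ samples of client $c$. Then $d\mathbb M_b/d\mathbb M=N^{-1}\sum_c\xi_c$.

Let $k_c$ count the occurrences of $(1,b)$ on client $c$, so that $\xi_c\le(1+2t/\epsilon^2)^{k_c}$. Put $\xi_c'=\xi_c\mathbf 1\{k_c\le24nt\}$. Under the special law, $\mathbb Ek_c\le3nt$. Markov's inequality therefore gives $\mathbb E_{\mathbb M}\xi_c'\in[7/8,1]$. Since $2t\le(\log N)/n$ and $24t\le\zeta/2$,

$$
\xi_c'\le\exp\Big(\tfrac12n\zeta\log\Big(e+\frac{\log N}{n\epsilon^2}\Big)\Big)=\sqrt N .
$$

Under $\mathbb M$, the $\xi_c'$ are independent and have variance at most $\sqrt N$. Consequently,

$$
\mathrm{TV}(\mathbb M_b,\mathbb M)\le\mathbb E_{\mathbb M}\Big(1-\frac1N\sum_c\xi_c'\Big)_+\le\frac18+N^{-1/4}\le\frac14 .
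$$

Thus $\mathrm{TV}(\mathbb M_0,\mathbb M_1)\le1/2$. For some $b$ and some special index, $|\widehat w(1)-b|\ge1/2$ holds with probability at least $1/4>\delta$. This completes the proof of Theorem 5. □
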